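# A Short Proof of the 2-Approximation for Infeasible Planar 2VPI-Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given equations of the form $x_i-x_j=c_{ij}$ with nonnegative weights, the problem MinFs2$^=$ asks for a minimum weight set of equations whose deletion makes the system solvable. Leithäuser, Krumke and Merkert showed that it has a polynomial time 2-approximation when the constraint graph is planar.

We give a short, self-contained proof of this theorem. The algorithm uses local-ratio weight reductions to select a spanning tree, solves the equations of that tree, and discards the equations that this solution violates. The analysis is one double count. It needs no linear program, no uncrossing, no reformulation in the dual graph and no cleanup phase. For planar constraint graphs, the same proof works when the variables take values in an arbitrary group.

## 1 Introduction

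When a linear system has no solution, it is natural to ask for the cheapest way to repair it by deleting constraints; see [1] for the complexity of this question. In the problem MinFs2$^=$, every constraint is an equation $x_i-x_j=c_{ij}$ with a nonnegative deletion cost. The variables and equations are the vertices and edges of the *constraint graph*. Leithäuser, Krumke and Merkert [11] showed that the problem is NP-hard even when this graph is planar. Their main result is a polynomial time 2-approximation for the planar case.

The proof in [11] uses the primal-dual method for hitting sets [7] and follows the work of Goemans and Williamson on planar feedback problems [8]. It characterizes the minimal inconsistent cycles and makes the solution inclusionwise minimal by reverse deletion. It then chooses a laminar family of witness cycles and counts degrees in the tree that represents this family.

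A shorter route goes through planar duality. Give each face the signed sum of the constants along its boundary. One shows that a set of edges is a feasible solution exactly if these values add up to zero on each component that it forms in the dual graph. This is a constrained forest problem in the sense of Goemans and Williamson [6], and it can also be treated by the local-ratio technique [3], as Bar-Yehuda did for Steiner forests [2]. The closest earlier work of this kind is the local-ratio 2-approximation of Bar-Yehuda and Yavneh [4] for two-dimensional phase unwrapping, a closely related problem on grids; see [9] for its connection to zero-sum forests. Written out in its standard form, this route has four steps:

1. prove the equivalence with the dual problem;
2. grow a forest by reducing weights;
3. prune the forest, and prove that the result is feasible and has no zero-sum leaf in any of the contracted graphs;
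4. count degrees.

We keep the weight reduction of step 2 and the idea of the count in step 4, both of which are due to the works above. Our contribution is to remove steps 1 and 3, by two observations.

First, we output the set of equations violated by an *assignment*, obtained by the familiar propagation along a spanning tree. Such a set is feasible by definition. Moreover, the absence of leaves, which pruning is there to ensure, holds for every assignment (Lemma 1).

Second, we call a face inconsistent simply if the equations on its boundary have no common solution. The lower bound on the optimum is then immediate. Faces need no orientations or lengths, and we never have to characterize the feasible solutions.

Section 2 fixes the notation, and Section 3 contains the algorithm and the complete proof. Section 4, which is not needed for the main theorem, notes what else the same proof gives.

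## 2 Preliminaries and Problem Definition

Let $G=(V,E)$ be the constraint graph and let $m=|E|$. Loops and parallel edges are allowed. We identify an edge $e$ from $i$ to $j$ with its equation $x_i-x_j=c_e$, and write $w(e)\ge0$ for its weight. Paths, cycles and trees ignore the directions of the edges. For a function $f$ on $E$ and a set $B\subseteq E$, let $f(B)=\sum_{e\in B}f(e)$.

An *assignment* is a vector $x\in\mathbb R^V$. A set of edges is *consistent* if some assignment satisfies all of them. A set $A\subseteq E$ is *feasible* if $E\setminus A$ is consistent, and MinFs2$^=$ asks for a feasible set of minimum weight.

Every forest is consistent: fix one value in each tree and propagate it. To test an arbitrary edge set, solve a spanning forest of it in this way and check the remaining edges.

Components can be treated separately, so we assume that $G$ is connected. We fix a drawing of $G$ in the plane, which can be found in linear time [10]. Subgraphs inherit this drawing, and the outer face counts as a face. We use the following elementary fact about plane graphs (see [5, Section 4.2]):

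> An edge that lies on a cycle has different faces on its two sides. Deleting it merges these two faces and leaves all others unchanged.

## 3 Approximation Algorithm for MinFs2$^=$ on Planar Graphs

**Definition 1.** *Let $H$ be a connected spanning subgraph of $G$. For a face $F$ of $H$, let $\partial F$ be the set of edges of $H$ that have $F$ on exactly one of their two sides. The face $F$ is* consistent *if $\partial F$ is consistent, and* inconsistent *otherwise. For $e\in E$, let $d_H(e)\in\{0,1,2\}$ be the number of inconsistent faces $F$ of $H$ with $e\in\partial F$.*

A small circle around a vertex enters $F$ as often as it leaves $F$, so all degrees in $\partial F$ are even. Hence

$$\text{every edge of }\partial F\text{ lies on a cycle contained in }\partial F. \tag{1}$$

---

**Algorithm 1** Spanning Tree Algorithm for MinFs2$^=$

**Input:** A connected plane constraint graph $G=(V,E)$ with weights $w\ge0$.
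**Output:** A feasible set $A\subseteq E$.

1. Set $H:=G$ and $r:=w$.
2. While $H$ has an inconsistent face:
   - choose an edge $e$ with $d_H(e)>0$ that minimizes $\varepsilon:=r(e)/d_H(e)$;
   - set $r:=r-\varepsilon\, d_H$, and then delete $e$ from $H$.
3. Choose a spanning tree $T$ of $H$ and an assignment $x$ that satisfies $T$.
4. Return the set $A$ of all edges of $G$ that $x$ violates.

---

The edge $e$ in line 2 exists because an inconsistent set is nonempty. By (1), its deletion leaves $H$ connected. So the algorithm is well defined, and its output is feasible because $x$ satisfies $E\setminus A$.

**Lemma 1.** *If $F$ is a consistent face, then no assignment violates exactly one edge of $\partial F$.*

*Proof.* Let $e\in\partial F$, let $x$ satisfy $\partial F\setminus\{e\}$, and let $y$ satisfy all of $\partial F$. By (1), the ends of $e$ are joined by a path in $\partial F\setminus\{e\}$. Both assignments satisfy this path, so $x-y$ is constant along it. Since $y$ satisfies $e$, so does $x$. □

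**Lemma 2.** *Let $H$ be a connected spanning subgraph of $G$ with $k$ inconsistent faces. Let $x$ satisfy a spanning tree $T$ of $H$, and let $B$ be the set of edges of $H$ that $x$ violates. If $B\neq\emptyset$, then $d_H(B)\le 2k-2$. In particular, $d_H(B)\le2k$ always holds, and $B=\emptyset$ if $k=0$.*

*Proof.* Let $B\ne\emptyset$, and call a face $F$ *touched* if $\partial F$ meets $B$. All $k$ inconsistent faces are touched. Let $g$ be the number of touched consistent faces.

Each edge of $B$ closes a cycle with $T$, so it lies in $\partial F$ for exactly two faces $F$. Counting these incidences and using Lemma 1 gives

$$d_H(B)+2g\le 2|B|.$$

Now delete the edges of $B$ one at a time. Since $T$ remains, each deletion merges two different faces. Only the $k+g$ touched faces take part in these merges, so

$$|B|\le k+g-1.$$

Together, the two inequalities give $d_H(B)\le 2k-2$. □

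**Theorem 1** ([11, Corollary 1]). *MinFs2$^=$ with nonnegative weights has a polynomial time 2-approximation algorithm when the constraint graph is planar.*

*Proof.* Let $A$ be the output of Algorithm 1 and let $A^*$ be any feasible set. Let $H_t$ be the graph at the start of iteration $t$ and $k_t$ its number of inconsistent faces. Write $d_t=d_{H_t}$, and let $\varepsilon_t\geq 0$ be the value chosen in that iteration. At termination,

$$w=r+\sum_t\varepsilon_t d_t ,$$

where, by the choice of the $\varepsilon_t$, the function $r$ is nonnegative and vanishes on all deleted edges.

The final graph $H$ has no inconsistent face. By Lemma 2, $A$ therefore consists of deleted edges, and so $r(A)=0$.

The tree $T$ is a spanning tree of every $H_t$, and $d_t$ vanishes outside $H_t$. So Lemma 2 also gives $d_t(A)\le2k_t$. On the other hand, $A^*$ meets every inconsistent set of edges, so $d_t(A^*)\ge k_t$. Thus

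$$w(A)=\sum_t\varepsilon_t d_t(A)\le 2\sum_t\varepsilon_t k_t\le 2\sum_t\varepsilon_t d_t(A^*)\le 2w(A^*). \tag{2}$$

There are at most $m$ iterations. Each takes $O(m)$ arithmetic operations, since the sets $\partial F$ have total size at most $2m$. The only divisions are by 1 or 2, so the common denominator of the values of $r$ at most doubles in each iteration, and all numbers have polynomial length. □

## 4 Extensions to Groups and Sharper Bounds

Group-valued variables are also considered in [11]. Let $(\Gamma,+)$ be any group, not necessarily abelian, and read the equation of $e$ as $x_i=c_e+x_j$.

**Corollary 1.** *For planar constraint graphs with nonnegative weights, Algorithm 1 is a 2-approximation for MinFs2$^=$ over $\Gamma$. It uses $O(m^2)$ group operations and equality tests.*

*Proof.* Values can still be propagated along trees. If $y$ satisfies an edge from $i$ to $j$, then $x$ satisfies it if and only if $-y_i+x_i=-y_j+x_j$. So Lemma 1 and the consistency test remain valid, with $-y+x$ in place of $x-y$. No other step refers to the values of the variables. □

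As with the primal-dual analyses in [6, 11], the guarantee also holds against the linear relaxation. As in [6], the factor can be improved slightly.

**Corollary 2.** *Let $G$ be a connected plane constraint graph with nonnegative weights and $k\ge1$ inconsistent faces. Let $z\in\mathbb R_{\ge0}^E$ satisfy $z(C)\ge1$ for every inconsistent cycle $C$. Then the output of Algorithm 1 satisfies*

$$w(A)\le\Bigl(2-\frac2k\Bigr)\sum_{e\in E}w(e)z(e).$$

*Proof.* Each iteration merges an inconsistent face with another face and leaves the remaining faces unchanged, so $1\le k_t\le k$. As $k_t\ge1$, the assignment $x$ violates some edge of $H_t$. Lemma 2 then gives $d_t(A)\le2k_t-2\le(2-2/k)k_t$, and in particular $k\ge2$.

Every inconsistent edge set contains an inconsistent cycle: solve a spanning forest of it and take the cycle closed by a violated edge. Hence $\sum_e d_t(e)z(e)\ge k_t$. Now use these two bounds in (2), with $z$ in place of $A^*$. □
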